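# On Joint-Distribution Realism at Bounded Latency for Stationary Video Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal video codec that reproduces the joint distribution of all frames can make permanent errors, and its distortion can exceed twice the minimum mean squared error (MMSE). We study what remains of this cost when a bounded latency is allowed. The source is stationary, and the perception loss is the squared Wasserstein-2 distance per frame between the laws of the entire source and output videos.

For finite frame alphabets we construct an *anchor*, a statistic of a group of pictures (GOP) whose rate vanishes as the GOP grows. Every codec that handles GOPs independently and is realistic on one GOP given the anchor is then nearly realistic over any number of GOPs. This leads to a coding theorem for every stationary source with a finite second moment. With shared randomness, independently coded GOPs approach the offline perfect-realism rate-distortion function with arbitrarily small perception loss. The GOP length depends on the source and the target accuracy, but not on the length of the video.

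For finite-alphabet Bernoulli sources, the same limit is approached with exactly zero perception loss. In general it is not. We construct a mixing finite-alphabet source that has small distortion at a small offline rate. On this source, at any prescribed rate, exactly realistic codes of bounded latency do hardly better than sending nothing.

## 1 Introduction

In perceptual compression, realism is expressed by asking the reconstruction to have the law of the source [2]. For video, Salehkalaibar, Phan, Chen, Yu and Khisti [1] compared two perception loss functions (PLFs).

The first, PLF-FMD, matches framewise marginal distributions. It costs at most twice the MMSE, but says nothing about temporal consistency. The second, PLF-JD, matches the joint distribution of all frames. It gives consistency, but the factor-of-two bound fails and the decoder may have to repeat an early mistake indefinitely. They called this *error permanence*.

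Practical codecs contain errors by coding groups of pictures independently. This seems incompatible with PLF-JD, since a decoder that forgets its past has no evident way to be consistent with it. We ask whether a codec with fixed latency and memory can be realistic over an unbounded horizon, and at what rate. Our results are the following.

- *A loss on one GOP controls PLF-JD.* Every stationary finite-alphabet source has an anchor of vanishing rate such that, for independently coded GOPs, realism given the anchor implies approximate realism of the whole video (Theorem 1). Appending the anchor to any GOP encoder restores the factor-of-two bound, up to a vanishing perception loss (Corollary 1). For ergodic sources, the anchor can be omitted exactly when the source is Bernoulli in the sense of Ornstein theory (Theorem 2).

- *A coding theorem without error permanence.* For every stationary source with a finite second moment, independently coded GOPs with shared randomness approach the offline perfect-realism limit with arbitrarily small PLF-JD (Theorem 3). No Markov, mixing or ergodicity assumption is needed. Without shared randomness, for ergodic finite-alphabet sources, one MSE-optimized encoder with the anchor is asymptotically optimal at all perception levels (Corollary 2).

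- *Exact realism behaves differently.* For finite-alphabet Bernoulli sources, codes with bounded latency, unbounded memory and shared randomness approach the offline limit with zero PLF-JD (Theorem 4). For a suitable mixing source this fails almost as badly as possible, even with latency $T^{0.99}$ on a video of $T$ frames (Theorem 5).

### Related Work

*Sequential perceptual coding.* Error permanence has been addressed by changing the loss, as in the self-adaptive PLF of [3]. A causal conditional criterion is studied in [4], and causal filtering under joint realism in [5]. These papers concern zero latency, and their explicit results are for Gauss–Markov models. Limited delay for Markov sources is studied in [6]. Conditional perception measures appear in [7, 8], where the conditioning variable is the encoder output. Our conditioning variable has vanishing rate and is chosen before the encoder.

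*Coding theorems and universality.* Coding theorems for i.i.d. sources are given in [9–11] and surveyed in [12]. Matsumoto [13] treats general sources. When these results constrain the law of a sequence, that sequence is a single code block. We know of no earlier coding theorem for general stationary sources in which the latency stays fixed while the realism horizon grows. The interpolation and the converse used in our corollaries come from the static theory [14, 15]. Universal representations were introduced in [16].

*Ergodic theory and transport.* The anchor rests on Austin's decomposition of measures, the main step in his proof of the weak Pinsker property [17], and on Marton's transportation method [18]. We prove the form we need by adapting Austin's argument. Theorem 2 translates classical characterizations of Bernoulli processes [19] into the present setting. The concavity in Lemma 2 is due to Feydy et al. [21]. Our counterexample combines nested blocks with random timing, in the spirit of [22], with universal hashing [23].

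## 2 System Model

The source $(X_t)$ is stationary, with $X_t\in\mathbb R^d$ and $\mathbb E\|X_1\|^2<\infty$. Write $X^T=(X_1,\dots,X_T)$. Logarithms are to base 2 unless stated otherwise.

The source is *digital* if its frames lie in a finite set $\mathcal X\subset\mathbb R^d$. In that case $\Delta$ is the diameter of $\mathcal X$, $\bar H$ is the entropy rate, and

$$e_n:=\tfrac1nH(X^n)-\bar H,\qquad c_n:=\log(n\log|\mathcal X|+1)+4 .$$

Stationarity gives $e_n\downarrow0$.

A *code* with horizon $T$ and latency $\tau$ forms messages and reconstructions

$$M_t=f_t(X^{\min(t+\tau,T)},K),\qquad \hat X_t=g_t(M^t,K)\in\mathbb R^d .$$

The shared randomness $K$ is independent of the source, and both maps may also use private randomness. The message $M_t$ lies in a binary prefix-free set that may depend on $(M^{t-1},K)$. The rate, distortion and perception loss are

$$R=\frac1T\sum_t\mathbb E|M_t|,\qquad D=\frac1T\mathbb E\|X^T-\hat X^T\|^2,\qquad P=\frac1TW_2^2(P_{X^T},P_{\hat X^T}).$$

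Every code satisfies

$$TR\ge H(M^T|K)\ge I(X^T;\hat X^T).\tag{1}$$

The setting of [1] has $\tau=0$. A code with $\tau=T$ is *offline*.

**Definition 1 (Closed-GOP codec).** Cut the video into GOPs $G_1,G_2,\dots$ of $n$ frames. A closed-GOP codec sets $M_j=f(G_j,K_j)$ and $\hat G_j=g(M_j,K_j)$, with all shared and private randomness i.i.d. over $j$. Its PLF-JD is

$$P_{\rm JD}:=\sup_{N\ge1}\frac1{nN}W_2^2(P_{G^N},P_{\hat G^N}).$$

Such a codec has latency $n-1$. Each GOP has its own message, so an error in one GOP has no effect on any other.

**Definition 2 (Anchor-conditioned loss).** An anchor is a finite-valued function $A=a(G)$ of one GOP. The anchor-conditioned loss of a closed-GOP codec is

$$P_{\rm AC}:=\frac1n\sum_\alpha\Pr(A=\alpha)\,W_2^2(P_{G|A=\alpha},P_{\hat G|A=\alpha}).$$

This loss involves a single GOP. It vanishes, for example, if $\hat G$ has the law of $G$ and $a(\hat G)=a(G)$. For a constant anchor it is the ordinary loss on one GOP, which we denote by $P_{\rm GOP}$.

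## 3 Perception and Distortion Analysis for a Fixed Encoder

The first result shows that the local loss controls the global one, uniformly over all codecs.

**Theorem 1.** *Let the source be stationary and digital. For all integers $1\le\ell\le n$ and all $r\in(0,1)$, there is an anchor on GOPs of length $n$ with*

$$\frac1nH(A)\le\frac{4e_\ell}{r}+\frac{2c_n}{n},\tag{2}$$

*such that every closed-GOP codec of length $n$ satisfies*

$$\sqrt{P_{\rm JD}}\le\sqrt{P_{\rm AC}}+\Delta\Big(r+\frac\ell n+2\sqrt{\ell\,(e_n+2c_n/n)}\Big)^{1/2}.\tag{3}$$

*In particular, there are anchors $A_n$ and numbers $\eta_n\to0$, depending only on the source, such that $H(A_n)/n\to0$ and $\sqrt{P_{\rm JD}}\le\sqrt{P_{\rm AC}}+\eta_n$.*

*Proof.* See Appendix A. ∎

For a frozen scene, $X_t=X_1$ for all $t$, the scene itself is a natural anchor. Theorem 1 says that every stationary digital source has a statistic of $o(n)$ bits that plays this role. A codec that preserves it inherits long-range consistency from its input and need not remember its output.

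**Corollary 1 (Factor of two).** *Let the source be stationary and digital. Take any encoder for GOPs of length $n$, and put $D_{\min}=\frac1n\mathbb E\|G-\mathbb E[G|M,K]\|^2$. Append $A_n$ to its message, at extra rate at most $(H(A_n)+1)/n$. Then for every $P\ge0$ some closed-GOP decoder achieves*

$$D\le D_{\min}+\big(\sqrt{D_{\min}}-\sqrt P\big)_+^2,\qquad \sqrt{P_{\rm JD}}\le\sqrt P+\eta_n .$$

*For $P=0$, this decoder has $D\le2D_{\min}$, and each output GOP has exactly the source law.*

*Proof.* See Appendix B. ∎

The case $P=0$ combines exact framewise realism with small PLF-JD, a combination left open in [1].

We next determine when the anchor is needed. Put

$$\beta_n^2:=\sup_{m\ge1}\frac1n\,\mathbb E\,W_2^2\big(P_{X_{m+1}^{m+n}|X^m},P_{X^n}\big).$$

A stationary digital source is *Bernoulli* if $\beta_n\to0$. On a finite alphabet, squared distance and Hamming distance are comparable. This is therefore the very weak Bernoulli property, which characterizes stationary codings of i.i.d. processes [19, Ch. IV]. Irreducible aperiodic finite Markov chains and their functions are examples.

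**Theorem 2.** *Let the source be stationary, ergodic and digital.*

*(a) If it is Bernoulli, there are $\eta'_n\to0$ such that every closed-GOP codec of length $n$ satisfies $\sqrt{P_{\rm JD}}\le\sqrt{P_{\rm GOP}}+\eta'_n$.*

*(b) Otherwise, there is $c>0$ such that, for every $n$, some closed-GOP codec of length $n$ has $P_{\rm GOP}=0$ and $P_{\rm JD}\ge c$.*

*Proof.* See Appendix C. ∎

Case (b) includes a basic video model [25]. A camera performs a simple symmetric random walk along a wall of i.i.d. fair binary pixels. Each frame records the step taken and the pixels in view. By Kalikow's theorem [20], this source is not Bernoulli. Matching the law of a GOP, however long, therefore does not certify joint realism for it.

## 4 Rate-Distortion-Perception Function

We now optimize the encoder as well. The benchmark is the offline perfect-realism function

$$\mathcal R_T(D):=\frac1T\inf\big\{I(X^T;\hat X^T):P_{\hat X^T}=P_{X^T},\ \mathbb E\|X^T-\hat X^T\|^2\le TD\big\},$$

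together with $\mathcal R(D):=\limsup_T\mathcal R_T(D)$.

### 4.1 Coding Theorem for Stationary Sources

**Theorem 3.** *Let the source be stationary with $\mathbb E\|X_1\|^2<\infty$, and let $D>0$. Then $\mathcal R_T(D)\to\mathcal R(D)$, and $\mathcal R$ is finite and continuous on $(0,\infty)$. Moreover:*

*(a) For every $\epsilon>0$ and all sufficiently large $n$, some closed-GOP codec of length $n$ with shared randomness has rate at most $\mathcal R(D)+\epsilon$, distortion at most $D$, and $P_{\rm JD}\le\epsilon$.*

*(b) A code of horizon $T$ and any latency, with distortion at most $D$ and perception loss at most $P$, has rate at least $\mathcal R_T((\sqrt D+\sqrt P)^2)$. A closed-GOP codec with distortion at most $D$ and $P_{\rm JD}\le P$ has rate at least $\mathcal R((\sqrt D+\sqrt P)^2)$.*

*Proof.* See Appendix D. ∎

As the perception tolerance tends to zero, a codec that resets after each GOP thus matches one that sees the whole video in advance.

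**Remark 1.** Theorem 1 alone does not give this result. An optimal offline code need not preserve the anchor, and forcing it to do so could increase distortion. Lemma 2 shows that for squared error there is no such cost.

### 4.2 Universal Representations without Shared Randomness

Let $D_{\rm Sh}(R)$ be Shannon's distortion-rate function of the source, with reproductions in $\mathbb R^d$. Set

$$D^*(R,P):=D_{\rm Sh}(R)+\big(\sqrt{D_{\rm Sh}(R)}-\sqrt P\big)_+^2 .$$

**Corollary 2.** *Let the source be stationary, ergodic and digital, and let $R>0$.*

*(a) Every code without shared randomness, of any horizon and latency, with rate at most $R$ and perception loss at most $P$, has distortion at least $D^*(R,P)$.*

*(b) For every $\epsilon>0$, there is one deterministic closed-GOP encoder of rate at most $R+\epsilon$ with the following property. For each $P\ge0$, some decoder using only private randomness has distortion at most $D^*(R,P)+\epsilon$ and $\sqrt{P_{\rm JD}}\le\sqrt P+\epsilon$.*

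*Proof.* See Appendix B. ∎

The encoder is an ordinary MSE-optimized block code with the anchor appended. The perception level can therefore be chosen at the decoder.

### 4.3 Exactly Zero Perception Loss

For Bernoulli sources, the tolerance in Theorem 3 can be removed by letting the codec remember its output.

**Theorem 4.** *Let the source be stationary and digital, and let $D>0$ and $n\ge1$. There is a code with shared randomness and latency $n-1$ such that, at every horizon $T$ divisible by $n$:*

- *$P_{\hat X^T}=P_{X^T}$;*
- *the rate is at most $\mathcal R_n(D)+(c_n+1)/n$;*
- *the distortion is at most $(\sqrt D+2\beta_n)^2$.*

*Hence, for Bernoulli sources, exactly realistic codes of bounded latency approach $\mathcal R(D)$.*

*Proof.* See Appendix E. ∎

One might expect the same conclusion for any source that forgets its remote past. The next theorem shows that this is false.

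**Theorem 5.** *For every $\epsilon\in(0,1)$ and every integer $b\ge1$, there is a stationary digital source with $\Delta^2\le1+\epsilon$ that has the following properties.*

*(a) Its past tail $\sigma$-field is trivial. In particular, it is mixing.*

*(b) $\mathcal R(\epsilon)\le\epsilon$.*

*(c) For every $\gamma\in(0,1)$ and all sufficiently large $T$, every code of horizon $T$ and latency at most $T^\gamma$ satisfies*

$$D+\frac Rb+\Pr\big(\hat X^T\notin\operatorname{supp}P_{X^T}\big)\ge1-\epsilon .\tag{4}$$

*Proof.* See Appendix F. ∎

On this source, Theorem 3 gives closed-GOP codecs of rate at most $2\epsilon$ and distortion at most $\epsilon$, for every positive Wasserstein tolerance. With zero tolerance, even rate $\epsilon b$ leaves distortion at least $1-2\epsilon$, and $b$ can be arbitrarily large. For comparison, an independent sample of the source has distortion at most $1+\epsilon$.

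**Remark 2.** The probability in (4) vanishes if $\mathrm{KL}(P_{\hat X^T}\|P_{X^T})<\infty$. It is also at most the total variation distance between the two laws. Whether PLF-JD admits a bounded-latency coding theorem therefore depends on the divergence used to define it.

The source consists of faint noise and a prominent pattern. At every time scale, the pattern displays a fresh random key and a hash of earlier noise under that key. An exactly realistic decoder must display a hash of the noise that it has itself already output. A streaming encoder learns the key too late to arrange a match, unless it has transmitted that noise exactly.

## 5 Conclusions

For stationary sources, and with a Wasserstein tolerance however small, joint realism does not require permanent errors. Closed GOPs approach the offline perfect-realism limit by preserving a statistic of vanishing rate. Exact realism is a different requirement. Bounded latency suffices to approach the same limit for digital Bernoulli sources, but not for all mixing sources.

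## References

[1] S. Salehkalaibar, B. Phan, J. Chen, W. Yu and A. Khisti, "On the choice of perception loss function for learned video compression," *NeurIPS*, 2023. arXiv:2305.19301.

[2] Y. Blau and T. Michaeli, "Rethinking lossy compression: The rate-distortion-perception tradeoff," *ICML*, 2019.

[3] S. Salehkalaibar et al., "On self-adaptive perception loss function for sequential lossy compression," arXiv:2502.10628.

[4] P. A. Stavrou and Z. He, "Sequential lossy compression with causal conditional perception," arXiv:2609.08611.

[5] D. Freirich, T. Michaeli and R. Meir, "Perceptual Kalman filters: Online state estimation under a perfect perceptual-quality constraint," arXiv:2306.02400.

[6] L. Cai, J. Chen and A. Khisti, "Neural video coding under limited delay: Theoretical optimality and system design," arXiv:2610.25729.

[7] F. Mentzer, G. Toderici, M. Tschannen and E. Agustsson, "High-fidelity generative image compression," *NeurIPS*, 2020.

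[8] S. Salehkalaibar, J. Chen, A. Khisti and W. Yu, "Rate-distortion-perception tradeoff based on the conditional-distribution perception measure," *IEEE Trans. Inf. Theory* 70(12), 2024.

[9] L. Theis and A. B. Wagner, "A coding theorem for the rate-distortion-perception function," *ICLR Neural Compression Workshop*, 2021.

[10] N. Saldi, T. Linder and S. Yüksel, "Output constrained lossy source coding with limited common randomness," *IEEE Trans. Inf. Theory* 61(9), 2015.

[11] X. Qu, J. Chen, L. Yu and X. Xu, "Rate-distortion-perception theory for the quadratic Wasserstein space," *IEEE Trans. Inf. Theory* 71(11), 2025.

[12] J. Chen and A. Khisti, "An overview of rate-distortion-perception theory," arXiv:2609.15580.

[13] R. Matsumoto, "Introducing the perception-distortion tradeoff into the rate-distortion theory of general information sources," *IEICE Commun. Express*, 2018.

[14] D. Freirich, T. Michaeli and R. Meir, "A theory of the distortion-perception tradeoff in Wasserstein space," *NeurIPS*, 2021.

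[15] Z. Yan, F. Wen and P. Liu, "Optimally controllable perceptual lossy compression," *ICML*, 2022.

[16] G. Zhang, J. Qian, J. Chen and A. Khisti, "Universal rate-distortion-perception representations for lossy compression," *NeurIPS*, 2021.

[17] T. Austin, "Measure concentration and the weak Pinsker property," *Publ. Math. IHÉS* 128, 2018.

[18] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory* 32(3), 1986.

[19] P. C. Shields, *The Ergodic Theory of Discrete Sample Paths*, AMS, 1996.

[20] S. Kalikow, "$T,T^{-1}$ transformation is not loosely Bernoulli," *Ann. of Math.* 115, 1982.

[21] J. Feydy et al., "Interpolating between optimal transport and MMD using Sinkhorn divergences," *AISTATS*, 2019.

[22] D. Ornstein and P. Shields, "An uncountable family of K-automorphisms," *Adv. Math.* 10, 1973.

[23] J. L. Carter and M. N. Wegman, "Universal classes of hash functions," *J. Comput. Syst. Sci.* 18, 1979.

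[24] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory* 64(11), 2018.

[25] A. L. da Cunha, M. N. Do and M. Vetterli, "On the information rates of the plenoptic function," *IEEE Trans. Inf. Theory* 56(3), 2010.

[26] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[27] T. Berger, *Rate Distortion Theory*, Prentice-Hall, 1971.

[28] R. Sinkhorn, "Diagonal equivalence to matrices with prescribed row and column sums," *Amer. Math. Monthly* 74, 1967.

## A Construction of the Anchor

We use the strong functional representation lemma (SFRL) [24]. For finite-valued $(Y,Z,C)$ with $I=I(Y;Z|C)$, it gives a representation $Z=\varphi(Y,C,U)$, with $U$ independent of $(Y,C)$ and

$$H(Z|C,U)\le I+\log(I+1)+4 .$$

Let $W_H$ be the transportation distance whose cost is the number of differing coordinates. The dual total correlation of a finite-valued tuple $Y=(Y_1,\dots,Y_s)$ is

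$$\mathrm{DTC}(Y):=H(Y)-\sum_iH(Y_i|Y_{-i})\ge0 .$$

The next lemma is a version of Austin's decrement argument [17, Sec. 6], with a minimization in place of his iteration.

**Lemma 1.** *There is a finite-valued $Z$ with $I(Y;Z)\le2\,\mathrm{DTC}(Y)$ whose conditional laws $\nu_z=P_{Y|Z=z}$ have the following property. For every product $\nu=\nu_{z_1}\otimes\dots\otimes\nu_{z_N}$ and every law $\rho$ on the same $Ns$ coordinates,*

$$W_H(\rho,\nu)\le\sqrt{Ns\,\mathrm{KL}(\rho\|\nu)} .$$

*Proof.* Minimize

$$\Psi(Z):=\mathrm{DTC}(Y|Z)+\tfrac12I(Y;Z)=\tfrac12H(Y)+\tfrac12H(Y|Z)-\sum_iH(Y_i|Y_{-i},Z)$$

over finite-valued $Z$. Up to a constant, $\Psi$ is the average of a continuous function of $\nu_Z$. The convex hull of the graph of that function is compact, so a minimizer exists. Comparing it with a constant $Z$ gives $I(Y;Z)\le2\,\mathrm{DTC}(Y)$.

Fix a value $z$ of positive probability, and let $Y\sim\nu_z$. Refining this value by a further variable $Z'$ cannot decrease $\Psi$. Hence

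$$I(Y;Z')\le2\sum_iI(Y_i;Z'|Y_{-i}).\tag{5}$$

Use natural logarithms for the rest of the proof, and put $\mathrm{Ent}f=\mathbb E[f\ln f]-\mathbb Ef\ln\mathbb Ef$. For $f>0$ and small $t>0$, take a binary $Z'$ with $\Pr(Z'=1|Y)=tf(Y)$. Then

$$I(Y;Z')=\mathrm{Ent}(tf)+\mathrm{Ent}(1-tf)=t\,\mathrm{Ent}f+O(t^2).$$

The same expansion holds conditionally on $Y_{-i}$. Dividing (5) by $t$ and letting $t\to0$ gives

$$\mathrm{Ent}f\le2\sum_i\mathbb E\,\mathrm{Ent}_if,\tag{6}$$

where $\mathrm{Ent}_i$ is taken over coordinate $i$ given the others. By subadditivity of $\mathrm{Ent}$ over independent factors [26, Ch. 4], (6) also holds for $\nu$, with the sum over all $Ns$ coordinates.

Let $F$ be 1-Lipschitz for the Hamming cost. Hoeffding's entropy bound gives $\mathrm{Ent}_ie^{\lambda F}\le\frac{\lambda^2}8\mathbb E_ie^{\lambda F}$. Thus $\mathrm{Ent}_\nu e^{\lambda F}\le\frac{Ns\lambda^2}4\mathbb E_\nu e^{\lambda F}$, and Herbst's argument [26, Ch. 6] yields

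$$\ln\mathbb E_\nu e^{\lambda(F-\mathbb E_\nu F)}\le Ns\lambda^2/4\qquad(\lambda>0).$$

The variational formula for relative entropy now gives

$$\mathbb E_\rho F-\mathbb E_\nu F\le\frac{\mathrm{KL}(\rho\|\nu)}\lambda+\frac{Ns\lambda}4 .$$

Optimize over $\lambda$ and apply Kantorovich duality. Converting the divergence from nats to bits only weakens the bound. ∎

**Proof of Theorem 1.**

*Step 1: selecting clips.* Cut a GOP into $k=\lfloor n/\ell\rfloor$ clips of $\ell$ frames, leaving fewer than $\ell$ frames over. Following [17], we discard a few clips to make the DTC small.

Order the clips uniformly at random. Let $\delta_j$ be the conditional entropy of the $j$th clip given the preceding ones, averaged over the order. By symmetry and because conditioning reduces entropy, $\delta_1\ge\dots\ge\delta_k$. With $s=k-\lfloor rk\rfloor$,

$$rk(\delta_1-\delta_s)\le\sum_{j=1}^k(\delta_1-\delta_j)=kH(X^\ell)-H(X^{k\ell})\le ne_\ell .$$

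The average DTC of a set of $s$ clips is

$$\sum_{j\le s}\delta_j-s\delta_s\le k(\delta_1-\delta_s).$$

We can therefore fix a set of $s$ clips whose tuple $Y$ has $\mathrm{DTC}(Y)\le ne_\ell/r$. At most $rn+\ell$ frames of the GOP lie outside this set.

*Step 2: a deterministic anchor.* Take $Z$ from Lemma 1, and let $I=I(Y;Z)\le n\log|\mathcal X|$. By the SFRL, $Z=\varphi(Y,U)$ with $U$ independent of $Y$ and $H(Z|U)\le I+c_n$. Define $A^{(u)}=\varphi(Y,u)$ and

$$\xi_u:=\mathbb E\big[-\log\nu_{A^{(u)}}(Y)\big]-H(Y|A^{(u)}).$$

This is an average relative entropy, so it is nonnegative. Its mean over $u$ is

$$H(Y|Z)-H(Y|Z,U)=H(Z|U)-I\le c_n .$$

Hence $H(A^{(u)})/(I+c_n)+\xi_u/c_n$ has mean at most 2. Fix $u$ at which it is at most 2, and set $A=A^{(u)}$. Then $\xi_u\le2c_n$ and $H(A)\le2I+2c_n$. Since $I\le2ne_\ell/r$, this proves (2).

*Step 3: kernels with zero anchor-conditioned loss.* Let $A_j=a(G_j)$. Suppose that the $G'_j$ are obtained from the $G_j$ by independent uses of one kernel, and that $(A_j,G'_j)$ has the law of $(A_j,G_j)$. Let $Y'_j$ be the selected clips of $G'_j$. Then

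$$\begin{aligned}
\mathbb E\,\mathrm{KL}\Big(P_{Y'^N|A^N}\,\Big\|\bigotimes_j\nu_{A_j}\Big)
&=N\xi_u+\sum_jH(Y'_j|A_j)-H(Y'^N|A^N)\\
&\le N\xi_u+\sum_jI(A_j,Y'_j;A^{j-1},Y'^{j-1})\\
&\le N\xi_u+\sum_jI(G_j;G^{j-1})\\
&\le N(2c_n+ne_n).
\end{aligned}$$

The first inequality uses $H(A^N)\le\sum_jH(A_j)$. The second is data processing. The third uses

$$\sum_jI(G_j;G^{j-1})=NH(X^n)-H(X^{nN})\le Nne_n .\tag{7}$$

Let $\bar\nu=\mathbb E\bigotimes_j\nu_{A_j}$. This law does not depend on the kernel. Lemma 1, convexity of $W_H$ and Jensen's inequality give

$$W_H(P_{Y'^N},\bar\nu)\le N\sqrt{s(ne_n+2c_n)} .$$

The identity kernel is admissible, so the same bound holds for $P_{Y^N}$. By the triangle inequality, $Y^N$ and $Y'^N$ can be coupled so that the expected number of differing clips is at most twice this bound.

Extend the coupling to the unselected frames using their conditional laws. A differing clip costs at most $\ell\Delta^2$, and $s\le n/\ell$. Therefore

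$$\frac1{nN}W_2^2(P_{G^N},P_{G'^N})\le\Delta^2\Big(r+\frac\ell n+2\sqrt{\ell(e_n+2c_n/n)}\Big).$$

*Step 4: arbitrary codecs.* Given $(A_j,\hat G_j)$, draw $G'_j$ from an optimal coupling of $P_{\hat G|A}$ and $P_{G|A}$, independently for each $j$. Step 3 applies to $G'$, and $\mathbb E\|\hat G_j-G'_j\|^2=nP_{\rm AC}$. The triangle inequality for $W_2$ gives (3).

For the last assertion, let $\ell\to\infty$ slowly enough that $\ell(e_n+2c_n/n)\to0$. This also gives $\ell/n\to0$. Then let $r\to0$ slowly enough that $e_\ell/r\to0$. ∎

## B Distortion Analysis for MMSE Representations

**Proof of Corollary 1.** Write $A$ for the anchor, and let $\tilde G=\mathbb E[G|M,K,A]$. Its distortion $D'$ is at most $D_{\min}$. The decoder draws $G'$ from $P_{G|M,K,A}$ and outputs

$$\hat G=\tilde G+\theta(G'-\tilde G),\qquad\theta=\big(1-\sqrt{P/D_{\min}}\big)_+ .$$

If $D_{\min}=0$, take $\theta=1$.

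Given $(M,K,A)$, the variables $G$ and $G'$ are i.i.d. with mean $\tilde G$. The distortion is therefore $(1+\theta^2)D'$, which is at most the stated bound. Since $(A,G')$ has the law of $(A,G)$, we have $P_{\rm AC}\le(1-\theta)^2D'\le P$. Apply Theorem 1. When $P=0$, the output is $G'$. ∎

**Proof of Corollary 2.** For (a), the estimate $\tilde X=\mathbb E[X^T|M^T]$ has entropy at most $TR$. Every coupling of $P_{\tilde X}$ with $P_{X^T}$ thus has mutual information at most $TR$. Since $D_{\rm Sh}$ is the infimum of the finite-order distortion-rate functions,

$$\mathbb E\|X^T-\tilde X\|^2\ge W_2^2(P_{X^T},P_{\tilde X})\ge TD_{\rm Sh}(R).$$

Without shared randomness, $X^T\to M^T\to\hat X^T$ is a Markov chain. Hence

$$TD=\mathbb E\|X^T-\tilde X\|^2+\mathbb E\|\tilde X-\hat X^T\|^2 .$$

By the triangle inequality for $W_2$, the last term is at least $T(\sqrt{D_{\rm Sh}(R)}-\sqrt P)_+^2$. This proves (a).

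For (b), use the source coding theorem for ergodic sources [27]. For all large $n$, it gives a deterministic block code of rate at most $R+\epsilon/2$ with $D_{\min}\le D_{\rm Sh}(R)+\epsilon/2$. Apply Corollary 1 with $n$ large. The conclusion is uniform in $P$, because $x\mapsto x+(\sqrt x-\sqrt P)_+^2$ is increasing and 2-Lipschitz. ∎

## C Sources That Need No Anchor

**Proof of Theorem 2(a).** By Step 4 of Appendix A with a constant anchor, it suffices to treat outputs $G'_j$ that have the law of $G_j$.

Cut each output GOP into $k=\lfloor n/\ell\rfloor$ clips. For each clip, let $\rho$ be its conditional law given all earlier output frames. Let $\rho_0$ be its conditional law given only the earlier frames of its own GOP. By the chain rule, data processing and (7), the sum over all $Nk$ clips satisfies

$$\sum\mathbb E\,\mathrm{KL}(\rho\|\rho_0)\le\sum_jI(G'_j;G'^{j-1})\le Nne_n .$$

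Pinsker's inequality gives $W_2^2(\rho,\rho_0)\le\ell\Delta^2\sqrt{\mathrm{KL}(\rho\|\rho_0)}$. Since $G'_j$ has the source law, we also have $\mathbb EW_2^2(\rho_0,P_{X^\ell})\le\ell\beta_\ell^2$.

Define a reference process whose clips are independent with law $P_{X^\ell}$, and whose leftover frames equal a fixed element of $\mathcal X$. Couple the output to it clip by clip, using an optimal coupling of $\rho$ and $P_{X^\ell}$ each time. By Cauchy–Schwarz, the cost per frame is at most

$$\zeta^2:=2\beta_\ell^2+2\Delta^2\sqrt{\ell e_n}+\Delta^2\ell/n .$$

The same bound holds for the source itself, so we may take $\eta'_n=2\zeta$. This tends to zero if $\ell\to\infty$ slowly enough. ∎

**Proof of Theorem 2(b).** Consider the codec that ignores its input and draws each GOP independently from $P_{X^n}$. It has $P_{\rm GOP}=0$. Let $p_n$ be its PLF-JD.

Compare its outputs for GOP lengths $n$ and $m>n$. Within each $m$-block, the complete $n$-blocks form a run that omits fewer than $2n$ frames. Under both output laws, these runs are independent of one another. On each run, one output has the source law and the other has independent $n$-blocks. The two outputs can therefore be coupled at cost at most $p_n+2n\Delta^2/m$ per frame.

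At any horizon divisible by $m$, the output for length $n$ is within cost $(1+n/m)p_n$ per frame of the source. The triangle inequality gives $\limsup_mp_m\le4p_n$.

If $\inf_np_n=0$, it follows that $p_m\to0$. This is almost block independence, which for ergodic finite-alphabet processes is equivalent to the very weak Bernoulli property [19, Ch. IV]. For a non-Bernoulli source we may thus take $c=\inf_np_n>0$. ∎

## D Proof of the Coding Theorem

**Lemma 2.** *Let $G$ be a GOP of $n$ frames from a digital source, let $C$ be any finite-valued variable jointly distributed with $G$, and let $D>0$. There is $G'$ such that $(C,G')$ has the law of $(C,G)$ and*

$$\mathbb E\|G-G'\|^2\le nD,\qquad I(G;G'|C)\le n\mathcal R_n(D).$$

*Proof.* For $\lambda\ge0$ and a law $\mu$ on $\mathcal X^n$, let $J_\lambda(\mu)$ be the minimum of $I(Y;Y')+\lambda\mathbb E\|Y-Y'\|^2$ over couplings of $\mu$ with itself. We first show that $J_\lambda$ is concave, as in [21].

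The matrix $\Gamma(y,y')=2^{-\lambda\|y-y'\|^2}$ is symmetric and positive semidefinite, with positive entries. By Sinkhorn's theorem [28] and symmetry, there is a vector $u$, positive on the support of $\mu$ and zero elsewhere, such that $\pi(y,y')=u(y)\Gamma(y,y')u(y')$ has both marginals equal to $\mu$. Thus $u(y)(\Gamma u)(y)=\mu(y)$ and $u^\top\Gamma u=1$.

For any self-coupling $\pi'$ of $\mu$, the objective equals

$$\mathrm{KL}(\pi'\|\pi)-2\sum_y\mu(y)\log(\Gamma u)(y).$$

It is therefore minimized by $\pi$. If $v\ge0$ and $v^\top\Gamma v=1$, Jensen's inequality and Cauchy–Schwarz give

$$\sum_y\mu(y)\log\frac{(\Gamma v)(y)}{(\Gamma u)(y)}\le\log(u^\top\Gamma v)\le0 .$$

Consequently,

$$J_\lambda(\mu)=\min_{v\ge0,\ v^\top\Gamma v=1}\ -2\sum_y\mu(y)\log(\Gamma v)(y).$$

This is a minimum of linear functions of $\mu$, so it is concave.

Now let $F(D)$ be the least value of $I(G;G'|C)$ under the law and distortion constraints of the lemma. The minimum is attained, and $F$ is finite, convex and nonincreasing on $[0,\infty)$. Let $-n\lambda$ be a subgradient of $F$ at $D$. Then

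$$F(D)+\lambda nD\le\sum_c\Pr(C=c)J_\lambda(P_{G|C=c})\le J_\lambda(P_G)\le n\mathcal R_n(D)+\lambda nD .\qquad∎$$

**Proof of Theorem 3.**

*Continuity.* For each $\delta>0$, there is a finite-valued quantizer $q$ with $\mathbb E\|X_1-q(X_1)\|^2\le\delta^2$. Sampling from the posterior of $X^T$ given its quantized frames gives a self-coupling. Its distortion is at most $2\delta^2$, and its information per frame is bounded independently of $T$. Thus $\mathcal R$ is finite on $(0,\infty)$. Each $\mathcal R_T$ is convex, so $\mathcal R$ is convex and hence continuous.

*Converse.* Put $D_*=(\sqrt D+\sqrt P)^2$. Pass the output of a code through an optimal transport kernel from its own law to $P_{X^T}$. This gives a self-coupling of $X^T$ with distortion at most $D_*$. By (1) and data processing, its mutual information is at most $TR$. Hence $R\ge\mathcal R_T(D_*)$.

For a closed-GOP codec, do this at horizon $T'=n\lceil T/n\rceil$ and keep the first $T$ frames. Then

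$$\mathcal R_T(D_*T'/T)\le RT'/T .$$

Letting $T\to\infty$ gives $\mathcal R(D')\le R$ for every $D'>D_*$. Continuity proves (b).

*Achievability for digital sources.* Send the anchor $A=A_n$, using at most $H(A)+1$ bits on average. Apply Lemma 2 with $C=A$. By the SFRL, the decoder can generate $\hat G=G'$ from at most $n\mathcal R_n(D)+c_n+1$ further bits on average. This codec has rate at most $\mathcal R_n(D)+o(1)$, distortion at most $D$, and $P_{\rm AC}=0$. Theorem 1 gives $P_{\rm JD}\le\eta_n^2$.

*Achievability for general sources.* Let $\mathcal R^q_n$ be the offline function of the quantized source $(q(X_t))$. Quantizing both sides of a self-coupling shows that

$$\mathcal R_n^q\big((\sqrt D+2\delta)^2\big)\le\mathcal R_n(D).$$

Apply the digital construction to the quantized source at distortion $(\sqrt D+2\delta)^2$. Relative to the original source, its distortion is at most $(\sqrt D+3\delta)^2$, and $\sqrt{P_{\rm JD}}\le\delta+o(1)$.

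Thus, for every $\epsilon>0$ and all large $n$, some closed-GOP codec has rate at most $\mathcal R_n(D)+\epsilon$, distortion at most $D+\epsilon$, and $P_{\rm JD}\le\epsilon$.

*Existence of the limit.* Applying (b) to these codecs gives

$$\mathcal R\big((\sqrt{D+\epsilon}+\sqrt\epsilon)^2\big)\le\liminf_n\mathcal R_n(D)+\epsilon .$$

Letting $\epsilon\to0$ shows that $\mathcal R_n(D)\to\mathcal R(D)$. Part (a) follows by running the construction at a slightly smaller distortion and using continuity. ∎

## E Exact Realism for Bernoulli Sources

**Proof of Theorem 4.** Put all randomness in $K$, so that the encoder knows the past output. Suppose inductively that $C=\hat G^{j-1}$ has the law of $G^{j-1}$, and is a function of $G^{j-1}$ and of randomness independent of the source. Define

$$\mu_c=P_{G_j|C=c},\qquad\rho_c=P_{G_j|G^{j-1}=c}.$$

Apply Lemma 2 to $(G_j,C)$, and use the SFRL with fresh randomness. The decoder obtains $G'_j$ with conditional law $\mu_C$ and $\mathbb E\|G_j-G'_j\|^2\le nD$. The expected message length is at most $n\mathcal R_n(D)+c_n+1$.

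The decoder then maps $G'_j$ to $\hat G_j$ through an optimal coupling of $\mu_C$ and $\rho_C$. Now $\hat G^j$ has the law of $G^j$, which continues the induction.

It remains to bound the cost of this last step. Since $C$ has the law of $G^{j-1}$,

$$\mathbb EW_2^2(\rho_C,P_{X^n})\le n\beta_n^2 .$$

The Markov chain $C\to G^{j-1}\to G_j$ gives $\mu_C=\mathbb E[\rho_{G^{j-1}}|C]$. By convexity of $W_2^2$, the same bound holds for $\mu_C$. Hence $\mathbb E\|G'_j-\hat G_j\|^2\le4n\beta_n^2$. Minkowski's inequality gives the stated distortion. The final assertion follows from $\beta_n\to0$ and $\mathcal R_n(D)\to\mathcal R(D)$. ∎

## F A Counterexample for Exact Realism

This appendix proves Theorem 5.

### F.1 The Source

Choose an integer $m\ge b$ such that $240\cdot2^{-m}<\epsilon$ and $(11m+1)/(2^m-1)\le\epsilon$. Put

$$q_k=2^{m+k},\qquad L_0=1,\qquad L_k=q_0\cdots q_{k-1}.$$

Identify $\{0,\dots,q_k-1\}$ with a field $\mathbb F_k$ of size $q_k$.

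*Clock and blocks.* The clock $\theta_t=(\theta_{t,k})_{k\ge0}$, $t\in\mathbb Z$, is a counter whose $k$th digit has base $q_k$. It increases by 1 at each step, with carries. The only exception is that when $\theta_{t,0}=q_0-2$, it increases by 1 or 2 according to a fair coin. We use its stationary law. Under this law the digits are independent, those with $k\ge1$ are uniform, and digit 0 has weights proportional to $(1,\dots,1,\frac12)$.

A *level-$k$ block* is a maximal time interval on which all digits of index at least $k$ are constant. Its length lies in $[L_k/2,L_k]$. Level-0 blocks are single times. The *children* of a level-$k$ block are the level-$(k-1)$ blocks inside it.

The *index* $x(Q)\in\mathbb F_k$ of a level-$k$ block $Q$ is the value of digit $k$ on $Q$. Children of one block have distinct indices. Almost surely, any two times lie in a common block.

*Noise and hashes.* Let $B_t$ be i.i.d. uniform on $\{0,1\}^b$, independently of the clock. A block $Q$ of level $k\ge1$ that starts at time $s$ has the *window*

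$$\omega(Q)=(B_t)_{s-3L_k\le t<s-2L_k}.$$

It also has a *key* $\kappa(Q)$ in a field of size $L_k^3$. Embed $\{0,1\}^b$ in that field, and define

$$h_\kappa(\omega)=\sum_{i=0}^{L_k-1}\omega_i\kappa^i .$$

Under a uniform key, two distinct windows have equal hashes with probability at most $L_k^{-2}$.

*Labels.* Each level-$k$ block has a *label* $(x(Q),y(Q))\in\mathbb F_k^2$. For $k\ge1$, it also has a *mask* $u(Q)\in\mathbb F_{k-1}$. The data

$$\big(x(Q),\ y(Q),\ \kappa(Q),\ h_{\kappa(Q)}(\omega(Q))\big)$$

occupy $2(m+k)+6\log L_k\le10k(m+k-1)$ bits. Encode them by a fixed injective map as $(d_1,\dots,d_{10k})\in\mathbb F_{k-1}^{10k}$. Require that

$$y(Q')=p_Q(x(Q'))\ \text{ for each child }Q',\qquad p_Q(x):=u(Q)+\sum_{i=1}^{10k}d_ix^i.\tag{8}$$

Given the clock and the noise, the law of these variables is specified as follows.

> **(U)** For every block $Q$, the value $y(Q)$ and the keys and masks of $Q$ and its descendants are independent and uniform.

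These specifications are consistent. Because of the mask in (8), the $y$-value of a child is uniform and independent of all keys and masks in that child's subtree. Kolmogorov's extension theorem therefore gives a unique conditional law. The rule does not refer to a time origin, so the resulting process is stationary.

*Frames.* Let $V_t\in\mathbb F_0^2$ be the label of the level-0 block $\{t\}$. Let $\mathbf e(V_t)$ be the corresponding standard basis vector of $\mathbb R^{q_0^2}$, and set

$$X_t=\big(\mathbf e(V_t)/\sqrt2,\ \sqrt{\epsilon/b}\,B_t\big).$$

Different values of $V_t$ contribute 1 to the squared distance. The noise contributes at most $\epsilon$.

### F.2 Tail Triviality and the Offline Rate

*Proof of (a).* Fix a finite interval $J$ and a level $k$. Let $E_k$ be the event that $J$ lies in a single level-$k$ block $Q$. Then $\Pr(E_k)\to1$ as $k\to\infty$.

Take $N$ with $-N<\min J-4L_{k+1}$. On $E_k$, the parent of $Q$ starts after time $-N$. Condition on the clock and the noise. By (U) and the parent's mask, $y(Q)$ and the keys and masks in the subtree of $Q$ are uniform and independent of $X_{\le-N}$.

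Thus, on $E_k$, the law of $X_J$ given the clock, the noise and $X_{\le-N}$ depends only on the noise and on clock digits $0,\dots,k$ within distance $4L_{k+1}$ of $J$. Call this finite collection $\Xi$. It also determines whether $E_k$ occurs.

Digits $0,\dots,k$ form a finite Markov chain relative to the past of the whole clock. The chain is irreducible. It is aperiodic because its return time to zero can take two consecutive values. The noise is i.i.d.

Moreover, the law of $X_{\le-N}$ given the clock and the noise depends only on their values up to time $-N$. So $X_{\le-N}$ gives no further information about their future. It follows that the law of $\Xi$ given $X_{\le-N}$ converges to its unconditional law, and hence

$$\limsup_{N\to\infty}\mathbb E\,\mathrm{TV}\big(P_{X_J|X_{\le-N}},P_{X_J}\big)\le2\Pr(E_k^c).$$

Let $k\to\infty$. Every past tail event is independent of every $X_J$, and therefore has probability 0 or 1. ∎

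*Proof of (b).* Sample $\hat X^T$ from the posterior of $X^T$ given $V^T$. This self-coupling preserves $V^T$. Its distortion is thus at most $\epsilon$, and its mutual information is at most $H(V^T)$.

On a level-1 block, $V$ is determined by 11 coefficients in $\mathbb F_0$ and one bit for the block length. Each such block has at least $2^m-1$ frames. Hence

$$\limsup_T\frac{H(V^T)}T\le\frac{11m+1}{2^m-1}\le\epsilon .\qquad∎$$

### F.3 The Streaming Converse

*Proof of (c).* Let $k$ be the least level with $L:=L_k\ge T^\gamma$. Since $\log L_k$ grows quadratically in $k$, we have $k=O(\sqrt{\log T})$. Therefore

$$L\le q_{k-1}T^\gamma=T^{\gamma+o(1)} .$$

So $L\to\infty$ and $L/T\to0$, and the latency is at most $L$.

Let $\mathcal Q$ be the set of level-$k$ source blocks contained in $[4L+1,T]$. They cover at least $T-6L$ times. If $\hat X_t$ is a valid frame, let $(\hat V_t,\hat B_t)$ be its two components. Otherwise give them fixed default values.

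For $Q\in\mathcal Q$ starting at $s$ and each integer $|\sigma|<L$, put

$$\hat\omega_\sigma(Q)=(\hat B_{t+\sigma})_{s-3L\le t<s-2L}.$$

Call $Q$ *copied* if some $\hat\omega_\sigma(Q)$ equals $\omega(Q)$. Call it *colliding* if some $\hat\omega_\sigma(Q)$ differs from $\omega(Q)$ but has the same hash under $\kappa(Q)$. Let $N_{\rm copy}$ and $N_{\rm coll}$ be the total lengths of the copied and the colliding blocks.

*Step 1: agreement requires a copy or a collision.* Suppose that $\hat X^T\in\operatorname{supp}P_{X^T}$. Then some configuration of clock, noise, keys, masks and labels obeys the rules of F.1 and produces $\hat X^T$. Fix one. The rest of this step is deterministic, and the two clocks need not be aligned.

Call $t$ *exceptional at level $j\ge1$* if its level-$(j-1)$ blocks in the two configurations have equal labels, but its level-$j$ blocks have different polynomials.

A level-$j$ source block $Q$ meets at most three level-$j$ output blocks $\hat Q$. If $p_Q\ne p_{\hat Q}$, then by (8) an exceptional time in $Q\cap\hat Q$ lies in a child of $Q$ whose index is a root of $p_Q-p_{\hat Q}$. There are at most $10j$ such children. The number of times in $Q$ that are exceptional at level $j$ is thus at most

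$$30jL_{j-1}\le60j|Q|/q_{j-1}.$$

Since $\sum_{j\ge1}60j/q_{j-1}=240\cdot2^{-m}$, at most $240\cdot2^{-m}T$ of the times covered by $\mathcal Q$ are exceptional at some level $j\le k$.

Now suppose that $t\in Q\in\mathcal Q$ is not exceptional at any of these levels, and that $V_t=\hat V_t$. Equal polynomials encode equal labels. By induction on the level, the two level-$k$ blocks containing $t$ have equal polynomials. They therefore have equal keys and equal hashes. Their starting times differ by less than $L$, so $Q$ is copied or colliding.

Each time with $V_t\ne\hat V_t$ costs at least 1. Whether or not the output lies in the support, we obtain

$$\|X^T-\hat X^T\|^2+T\,\mathbf 1\{\hat X^T\notin\operatorname{supp}P_{X^T}\}\ge(1-240\cdot2^{-m})T-6L-N_{\rm coll}-N_{\rm copy}.\tag{9}$$

*Step 2: collisions are rare.* The strings $\hat\omega_\sigma(Q)$ involve only outputs before time $s-L$. They are therefore functions of $X^{s-1}$ and the randomness of the code.

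Condition on the clock and the noise, and apply (U) to a block containing $[1,s]$ and $Q$. The key $\kappa(Q)$ affects only frames in $Q$. It is thus uniform and independent of $X^{s-1}$ and the randomness of the code. A union bound over fewer than $2L$ shifts shows that $Q$ is colliding with probability at most $2/L$. Hence

$$\mathbb EN_{\rm coll}\le2T/L.\tag{10}$$

*Step 3: copying costs rate.* Cut $[1,T]$ into segments $S$ of length $w=\lfloor\sqrt L\rfloor$, ignoring a final incomplete one. Call $S$ *listed* if $B_S=\hat B_{S+\sigma}$ for some $|\sigma|<L$ with $S+\sigma\subset[1,T]$.

Given $\hat X^T$, a listed segment has fewer than $2L$ possible contents. Conditioning on whether $S$ is listed gives

$$H(B_S|\hat X^T)\le\log(4L)+bw\Pr(S\text{ is not listed}).$$

The $B_S$ are independent and are functions of $X^T$. If $N_{\rm list}$ is the number of listed segments, then (1) gives

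$$TR\ge\sum_SI(B_S;\hat X^T)\ge bw\,\mathbb EN_{\rm list}-\frac Tw\log(4L).$$

If $Q$ is copied, every segment inside the translate $Q-3L$ is listed. These segments cover all but at most $2w$ times of the translate. The translates are disjoint, and $|\mathcal Q|\le2T/L$. Thus $N_{\rm copy}\le wN_{\rm list}+4wT/L$, and

$$\frac1T\mathbb EN_{\rm copy}\le\frac Rb+\frac{\log(4L)}w+\frac{4w}L.\tag{11}$$

Take expectations in (9), divide by $T$, and insert (10) and (11). This gives

$$D+\frac Rb+\Pr\big(\hat X^T\notin\operatorname{supp}P_{X^T}\big)\ge1-240\cdot2^{-m}-o(1),$$

uniformly over codes. Since $240\cdot2^{-m}<\epsilon$, this proves (4). ∎

## G Limitations

The positive results use latency. They do not remove the zero-latency penalty found in [1]. For digital sources, (2) and (3) bound the GOP length needed for a given anchor rate and perception loss in terms of the convergence of $H(X^n)/n$. That length can be very large. The anchor is obtained by a minimization that requires the source law, and we give no efficient way to compute or learn it.

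With shared randomness, optimality is proved only as the perception loss tends to zero. Fixed positive perception levels, and finite positive rates of shared randomness, remain open. Lemma 2 uses squared error and is not claimed for arbitrary distortion measures. Finally, the source in Theorem 5 is artificial. It rules out a general bounded-latency theorem for exact realism, but it is not a model of natural video.
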